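# From Key Rate to Key Length: Positive-Rate Covert Communication over Identical Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the receiver and the warden observe the same discrete memoryless channel (DMC), every achievable positive covert rate is achievable with a secret key of rate zero. In this paper, we ask how long that key must be. We consider finite alphabets, an innocent output distribution of full support, and arbitrary stochastic encoders. For error probability $\epsilon$ and total variation covertness level $\delta$, with $\epsilon+\delta<1$, we prove upper and lower bounds of the form $\sqrt{nV}\,[\Phi^{-1}(1-\epsilon)+\Phi^{-1}(1-\delta)]+o(\sqrt n)$. In each bound, $V$ is a single-letter function of the rate with two auxiliary random variables. The bounds coincide for every such DMC at the covert capacity, approached with a back-off larger than $\sqrt n$. They coincide at all rates for Z-channels and for binary erasure channels with a symmetric innocent output. For binary symmetric channels with a uniform innocent output, the constant given by single-letter channel prefixing is optimal if and only if the rate is at least an explicit critical rate. Finally, we exhibit a ternary channel on which a key of length $o(\sqrt n)$ supports a positive rate, although the prefixing constant is positive at every positive rate.

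## I. Introduction

Covert communication at a positive rate requires an informative input distribution that reproduces the warden's no-communication output $q_0$ [1], [2]. ZivariFard, Wang, and Ashikhmin [1] study the geometry of this condition. They show that a covert ensemble $p_{UX}$ supports the message rate $I(U;Y)$ with the key rate $[I(U;Z)-I(U;Y)]^+$. There are three cases:

- If $I(U;Y)>I(U;Z)$, the ensemble can be used without a key.
- If $I(U;Y)<I(U;Z)$, it calls for a key whose length is linear in the blocklength.
- If the two are equal, the key rate is zero, and the capacity region says nothing more about the key length.

Every ensemble falls in the third case when the two channels are identical. This is the model of [2] and of the threshold-detector example in [1]. It describes any warden who listens next to the receiver. We ask: *what is the shortest key that supports a given positive covert rate in this model?*

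### A. Our Contributions

Channel prefixing suggests that the answer is governed by the smallest conditional information variance of a single auxiliary variable. We show that this is correct for several basic channels and false in general.

Our converse holds for all stochastic encoders and has two auxiliaries. One represents the past channel outputs and carries the rate. The other represents all outputs except the current one and determines the fluctuations.

Our achievability scheme uses the same pair. It repeatedly hides the finer auxiliary in a random list whose size is near the decoding threshold. This interpolates between the fluctuations of the two information densities while retaining the rate of the coarser one.

Together, the bounds give the exact results listed in the abstract. We do not determine the constant for every channel below capacity. In particular, for the binary symmetric channel (BSC) below its critical rate, we show only that the normalized key length stays away from both zero and the prefixing value.

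### B. State of the Art

First-order key requirements follow from channel resolvability [1], [3], [4]. The second-order covert results in [5], [6] concern the square-root regime. Second-order terms for channel coding [7] and for resolvability [8] suggest our formula at capacity. They do not constrain a stochastic code that performs both tasks at a lower rate. For problems with auxiliary variables, reverse hypercontractivity gives converses of order $\sqrt n$, generally without sharp constants [9].

The closest mathematical results concern Talagrand's convolution conjecture, which is an anti-concentration statement for the log-likelihood ratio of a noisy output. The Gaussian case is due to Eldan and Lee [10] and Lehec [11]. Following Chen [12], Lu, Guo, and Fang [13] settled the Boolean case. Shaposhnikov [14] gave martingale proofs, and Marsh [15] treated finite-state Markov semigroups. Combined with the standard Lemma 4 below, those results give a key of order at least $\sqrt n$ for the channels they cover, and we claim no novelty for that order. Our subject is the constant and its dependence on the rate, including channels with zero transitions.

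We borrow the use of an adapted score from [10], [11], and the pinning lemma from [16], [17]. One step of our list construction is superposition coding with a randomized satellite, as in [18].

### C. Notation

Logarithms are natural, and $H_b$ is the binary entropy. We write $W_x=W(\cdot|x)$, and $pW$ is the output distribution induced by $p$. The variable $\Gamma$ is standard Gaussian, with distribution function $\Phi$ and density $\varphi$. The symbols $O_P$ and $o_P$ denote orders in probability. Information densities are always taken relative to the innocent distribution:
$$\imath(A;Z^k)\triangleq\log\frac{P(Z^k|A)}{q_0^{\otimes k}(Z^k)}.$$

### D. Paper Organization

Section II defines the problem. Section III states the general bounds, and Section IV evaluates them. Section V concludes, and the appendices prove the general bounds.

## II. Problem Statement

Consider a DMC with finite alphabets and $W_{Y|X}=W_{Z|X}=W$. Only the marginal channels matter, so we set $Y=Z$. We assume that $q_0$ has full support, that it lies in $\Delta\triangleq\mathrm{conv}\{W_x:x\in\mathcal X\}$, and that the covert capacity
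$$C\triangleq\max_{p_X:\,p_XW=q_0}I(X;Z)$$
is positive. A stochastic encoder can simulate a redundant innocent symbol, so we omit that symbol from $\mathcal X$ in the examples.

**Definition 1.** A code consists of an encoder $P_{X^n|MK}$ and a decoder $\hat M(Z^n,K)$. The message $M$ and the key $K$ are independent and uniform on $\mathcal M_n$ and $\mathcal K$, respectively. The code is public, and the encoder's private randomness is unlimited. We denote by $L_n(\epsilon,\delta)$ the least $\log|\mathcal K|$ for which some code satisfies
$$\mathbb P\{\hat M\ne M\}\le\epsilon,\qquad \tfrac12\|P_{Z^n}-q_0^{\otimes n}\|_1\le\delta .$$

Throughout, $\epsilon,\delta>0$, $\epsilon+\delta<1$, and
$$\frac{\log|\mathcal M_n|}{n}\to R\in(0,C],\qquad \frac{nC-\log|\mathcal M_n|}{\sqrt n}\to\infty. \tag{1}$$
The second condition is automatic when $R<C$. We set $\gamma\triangleq\Phi^{-1}(1-\epsilon)+\Phi^{-1}(1-\delta)>0$.

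## III. General Point-to-Point Channels

Let $\mathcal B(R)$ be the set of finite-alphabet Markov chains $T-U-X-Z$ with $p_{Z|X}=W$, $p_Z=q_0$, and $I(T;Z)\ge R$. For such a chain and $\lambda\in[0,1]$, put
$$g\triangleq\mathbb E[\imath(U;Z)\mid T,X,Z],\qquad \jmath_\lambda\triangleq(1-\lambda)\,\imath(T;Z)+\lambda\,\imath(U;Z).$$
Define
$$\underline V(R)\triangleq\inf_{\mathcal B(R)}\mathbb E\,\mathrm{Var}(g\mid T,X),\qquad
\overline V(R)\triangleq\inf_{\mathcal B(R),\,\lambda}\mathbb E\,\mathrm{Var}(\jmath_\lambda\mid T,U,X). \tag{2}$$

**Theorem 1 (Minimum Key Length).** Under the assumptions of Section II,
$$\gamma\sqrt{\underline V(R)}\le\liminf_{n\to\infty}\frac{L_n(\epsilon,\delta)}{\sqrt n}\le\limsup_{n\to\infty}\frac{L_n(\epsilon,\delta)}{\sqrt n}\le\gamma\sqrt{\overline V(R)}.$$

Appendices A and B prove achievability, and Appendix C proves the converse. When the two quantities in (2) agree, we denote their value by $V(R)$. In that case $L_n=\gamma\sqrt{nV(R)}+o(\sqrt n)$.

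**Remark 1 (Channel Prefixing).** The choice $\lambda=0$ is ordinary single-letter prefixing. It gives
$$V_{\rm pre}(R)\triangleq\inf_{\mathcal B(R)}\mathbb E\,\mathrm{Var}(\imath(T;Z)\mid T,X)\ \ge\ \overline V(R).$$

**Remark 2 (Intuition).** Reliability requires $\imath(M,K;Z^n)$ to exceed $\log|\mathcal M_n|$. Covertness requires it to stay below $\log|\mathcal M_n||\mathcal K|$. The key must therefore span the fluctuations of this information density. The encoder can cancel the fluctuations that it observes, but it does not observe the channel noise.

**Corollary 1 (Key Length at Capacity).** For every channel of Section II,
$$V(C)=\min\big\{\mathbb E\,\mathrm{Var}(\imath(X;Z)\mid X):\ p_XW=q_0,\ I(X;Z)=C\big\}.$$

*Proof.* On $\mathcal B(C)$ we have $I(X;Z|T)=I(X;Z|U)=0$. Hence $\imath(T;Z)=\imath(U;Z)=\imath(X;Z)$ almost surely, and both expressions in (2) reduce to the stated one. ∎

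**Corollary 2 (Channels without Zero Transitions).** If $w\triangleq\min_{x,z}W(z|x)>0$, then $\underline V(R)\ge wR^2$. Consequently, under (1), vanishing error and vanishing total variation are achievable with key length at most $\ell_n$ if and only if $\ell_n/\sqrt n\to\infty$.

*Proof.* Jensen's inequality gives $\sum_zq_0(z)e^{g(t,x,z)}\le1$, so $\min_zg(t,x,z)\le0$. Therefore
$$\mathrm{Var}(g|T,X)\ge w\,(\mathbb E[g|T,X]^+)^2 .$$
Since $\mathbb Eg=I(U;Z)\ge R$, the first claim follows by convexity. The second follows from Theorem 1 by letting $\epsilon,\delta\to0$, with a diagonal argument for achievability. ∎

**Remark 3 (Comparison with [1]).** The threshold-detector example in [1] uses two input points, and all its transition probabilities are positive. The observation there that no key is needed holds for the key *rate*. By Corollary 2, reliable and covert codes of positive rate on those two points need $\omega(\sqrt n)$ key bits.

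## IV. Binary-Input and Ternary-Input Channels

### A. Z-Channels

Let $W(1|0)=0$, $W(1|1)=b<1$, and $q_0(1)=q\in(0,b)$. Define
$$\theta(s)\triangleq\log\frac{s(1-q)}{(1-s)q},\qquad r(s)\triangleq H_b(q)-\frac qsH_b(s).$$
Then $r'(s)=-q\log(1-s)/s^2>0$, $r(q)=0$, and $r(b)=C$.

**Theorem 2.** For every $s\in(q,b]$, we have $V(r(s))=q(1-b)\,\theta(s)^2$.

*Proof.* Let $s_T=\mathbb P(Z=1|T)$ and $s_U=\mathbb P(Z=1|U)$. Only the input $1$ is noisy, and it has probability $q/b$. The objective defining $\underline V$ is therefore $q(1-b)\,\mathbb E[m_T^2\mid X=1]$, where
$$m_T\triangleq\mathbb E[\theta(s_U)\mid T,X=1]=\frac{\mathbb E[s_U\theta(s_U)\mid T]}{s_T}\ge\theta(s_T).$$
The inequality holds because $(s\theta(s))''=1/(s(1-s)^2)>0$.

We also have $I(T;Z)=\mathbb E[r(s_T)\mid X=1]$. As a function of $r(s)$, the quantity $(\theta(s)^+)^2$ has slope
$$\frac{2\theta(s)^+}{q}\cdot\frac{e^y-1}{y},\qquad y=-\log(1-s).$$
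This slope is nonnegative and nondecreasing, so Jensen's inequality gives the lower bound. The choice $T=U$ with $s_T\in\{0,s\}$ attains it. ∎

### B. Binary Erasure Channels

**Theorem 3.** Let the erasure probability be $\xi\in(0,1)$, and let $q_0$ be the output of the uniform input. Then $V(R)=\xi R\log2$ for every $R\in(0,C]$.

*Proof.* The function $g$ vanishes at the erasure symbol. Convexity of $s\log s$ gives $g(t,x,x)\ge\log(2p(x|t))$. With $s_T=\max_xp(x|T)$, the objective defining $\underline V$ is thus at least $\xi(1-\xi)\,\mathbb E[s_T\log^2(2s_T)]$.

For $s\in[\frac12,1]$,
$$s\log^2(2s)\overset{(a)}\ge(2s-1)^2\log^22\overset{(b)}\ge(\log2-H_b(s))\log2,$$
where $(a)$ holds because $\sqrt s\log(2s)$ is concave on this interval, and $(b)$ is the bound $H_b(s)\ge4s(1-s)\log2$. Since $I(T;Z)=(1-\xi)\,\mathbb E[\log2-H_b(s_T)]$, the lower bound follows. It is attained when $T=U$ reveals $X$ with probability $R/C$ and is an erasure otherwise. ∎

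### C. Binary Symmetric Channels

Let $X,Z\in\{\pm1\}$ with $\mathbb E[Z|X]=\rho X$, where $0<\rho<1$, and let $q_0$ be uniform. In this subsection, $\theta\triangleq\operatorname{artanh}$ and $d(r)\triangleq\log2-H_b(\frac{1+r}2)$. Thus $d'=\theta$ and $C=d(\rho)$.

**Theorem 4 (Critical Rate).** The equation
$$\theta(r)+\theta(\rho)=\frac{r+\rho}{1-r^2}$$
has a unique root $r_*\in(0,\rho)$. For $R=d(r)$ with $0<r\le\rho$, we have $V_{\rm pre}(R)=(1-\rho^2)\,\theta(r)^2$. Moreover:

1. If $r\ge r_*$, then $V(R)=V_{\rm pre}(R)$.
2. If $r<r_*$, then $0<\underline V(R)\le\overline V(R)<V_{\rm pre}(R)$.

For crossover probability $0.11$, the critical rate is about $0.15$ bits, and $C$ is about $0.5$ bits.

*Proof.* Let $r_T=\mathbb E[Z|T]$ and $r_U=\mathbb E[Z|U]$. Up to a term not depending on $Z$, we have $\imath(U;Z)=Z\theta(r_U)$. Also, $I(T;Z)=\mathbb E\,d(|r_T|)$. As a function of $d(r)$, the quantity $\theta(r)^2$ has the increasing slope $2\theta'(r)$. This gives the formula for $V_{\rm pre}$.

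Let $\ell_r$ be the tangent to $\theta$ at $r$. The quantity
$$\ell_r(-\rho)-\theta(-\rho)=\theta(r)+\theta(\rho)-\frac{r+\rho}{1-r^2}$$
has derivative $-(r+\rho)\theta''(r)<0$ for $r>0$. It is positive at $0$ and negative at $\rho$, so $r_*$ exists and is unique. Since $\theta$ is convex on $[0,\rho]$ and concave on $[-\rho,0]$,
$$\ell_r\le\theta\ \text{ on }[-\rho,\rho]\qquad\text{whenever } r\ge r_*. \tag{3}$$

Suppose that $r\ge r_*$. Put $f(s)=\ell_r(s)^+$ on $[0,r]$ and $f(s)=\theta(s)$ on $[r,\rho]$. By (3) and the oddness of $\theta$, we have $|\mathbb E[\theta(r_U)|T]|\ge f(|r_T|)$. Hence
$$\mathbb E\,\mathrm{Var}(g|T,X)=(1-\rho^2)\,\mathbb E\big[\mathbb E[\theta(r_U)|T,X]^2\big]\ge(1-\rho^2)\,\mathbb Ef(|r_T|)^2 .$$
The function $f(s)^2-2\theta'(r)d(s)$ has derivative $2\theta'(r)(f(s)-\theta(s))\le0$ for $s<r$. Its derivative is $2\theta(s)(\theta'(s)-\theta'(r))\ge0$ for $s>r$. It is therefore smallest at $r$, and
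$$\mathbb Ef(|r_T|)^2\ge\theta(r)^2+2\theta'(r)\,(I(T;Z)-R)\ge\theta(r)^2 .$$
This proves the first claim.

Suppose that $r<r_*$. Let $r_T=\pm r$ with equal probabilities. Given $r_T=r$, let $r_U\in\{-\rho,r_*\}$ have mean $r$, and use the mirror image given $r_T=-r$. Then
$$\mathbb E[\theta(r_U)\mid r_T=r]=\ell_{r_*}(r)<\theta(r).$$
The objective defining $\overline V$ is
$$(1-\rho^2)\,\mathbb E\big[((1-\lambda)\theta(r)+\lambda\theta(r_U))^2\mid r_T=r\big].$$
It equals $V_{\rm pre}(R)$ at $\lambda=0$ and has a negative derivative there. Positivity of $\underline V$ is Corollary 2. ∎

### D. A Ternary-Input, Ternary-Output Channel

The second auxiliary can remove the $\sqrt n$ term altogether. Let $\mathcal X=\mathcal Z=\{0,1,2\}$ and $W(z|x)=\frac12$ for $z\ne x$. Let $q_0=(3,2,2)/7$. The only input distribution inducing $q_0$ is $p^*=(1,3,3)/7$, and $C\approx0.386$.

**Theorem 5.** For this channel, $V_{\rm pre}(R)>0$ for every $R\in(0,C]$. Nevertheless, $L_n(\epsilon,\delta)=o(\sqrt n)$ for $0<R\le C-\frac37\log2\approx0.089$.

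*Proof.* The contribution of a posterior $p=p_{X|T=t}$ to the rate and to the variance is continuous in $p$. By Carathéodory's theorem, the infimum defining $V_{\rm pre}$ is attained.

Suppose that it is zero. Then, for each posterior $p$, the ratio $pW/q_0$ is constant on the support of $W_x$ whenever $p(x)>0$. If $p$ charges at least two inputs, this forces $p=p^*$. If it charges only one, that input must be $0$. The posteriors average to $p^*$, so they all equal $p^*$, and $I(T;Z)=0$. This contradicts $R>0$.

Now take $U=X$ and $T=\mathbb 1\{X=0\}$, for which $I(T;Z)=C-\frac37\log2$. Given $X=0$, the variable $\jmath_\lambda$ is constant. Given $X=1$ or $X=2$, its two values differ by $(1-\lambda)\log2-\log\frac32$. This difference vanishes for $\lambda=\log_2\frac43$, so $\overline V(R)=0$. ∎

## V. Conclusions

We bounded the key length needed for positive covert rates when the receiver and the warden have the same DMC. The bounds are exact at capacity, on Z-channels, on symmetric binary erasure channels, and on BSCs with uniform innocent output above a critical rate. Lists near the decoding threshold can shorten the key, and on some channels they change its order. The exact constant for a general DMC below capacity remains open, as does the corresponding question for quantum outputs.

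## Appendix A: Achievability Proof of Theorem 1

The first lemma, also used in the converse, shows that a short label has little effect on an information density.

**Lemma 1.** Let $\Theta$ take at most $m$ values, and let $B_\vartheta$ be a finite random variable for each value $\vartheta$. Then
$$D\triangleq\imath((\Theta,B_\Theta);Z^n)-\imath(B_\vartheta;Z^n)\big|_{\vartheta=\Theta}$$
satisfies $\mathbb Ee^{|D|}\le2m$.

*Proof.* On $\{\Theta=\vartheta\}$, Bayes' rule gives $e^D=\mathbb P(\Theta=\vartheta|B_\vartheta,Z^n)/\mathbb P(\Theta=\vartheta|B_\vartheta)$. For either conditional probability $\pi$, we have $\mathbb E[\mathbb 1\{\Theta=\vartheta\}/\pi]\le1$. Summing over $\vartheta$ proves the claim. ∎

**Lemma 2 (Block Prefixing).** Let $A-X^k-Z^k$ be a finite Markov chain with $Z^k\sim q_0^{\otimes k}$. Put $I_A=I(A;Z^k)$ and $V_A=\mathbb E\,\mathrm{Var}(\imath(A;Z^k)|A,X^k)$. If $(nI_A/k-\log|\mathcal M_n|)/\sqrt n\to\infty$, then $\limsup L_n/\sqrt n\le\gamma\sqrt{V_A/k}$.

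*Proof.* Let $s^2=RV_A/I_A\le V_A/k$, and fix $\eta>0$.

*Codebook generation.* Take $\lfloor n/k\rfloor$ independent copies of the block. Fill the remaining positions with independent inputs inducing $q_0$. Let $\imath_j$ be the information density of block $j$, and let $d_j$ be its conditional mean given that block's auxiliary and input. Set
$$\Lambda=\log|\mathcal M_n|+\sqrt n\,(s\Phi^{-1}(1-\epsilon)+\eta).$$
Let $\tau$ be the first $j$ for which $d_1+\dots+d_j\ge\Lambda$, or the last block if there is no such $j$.

The $d_j$ are bounded and i.i.d. with mean $I_A$. By Chebyshev's inequality, the level $\Lambda$ is reached with probability tending to one. The overshoot is bounded, and $\tau/n\to R/I_A$ in probability. For $A^*=(\tau,A_1,\dots,A_\tau)$, Lemma 1 gives
$$\imath(A^*;Z^n)=\Lambda+\sum_{j\le\tau}(\imath_j-d_j)+O_P(\log n).$$
By Anscombe's central limit theorem for randomly indexed sums,
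$$(\imath(A^*;Z^n)-\Lambda)/\sqrt n\Rightarrow s\Gamma. \tag{4}$$
The output marginal is exactly $q_0^{\otimes n}$. Take $|\mathcal K|=\lceil e^{\sqrt n(s\gamma+2\eta)}\rceil$, and draw an independent copy of $A^*$ for each message and key.

*Encoding and decoding.* The encoder applies $P_{X^n|A^*}$ to its codeword. The receiver uses threshold decoding within the sub-codebook of the key. By Shannon's bound [7], the mean error probability is at most
$$\mathbb P\{\imath(A^*;Z^n)\le\log|\mathcal M_n|+\log n\}+1/n .$$
By (4), the limit of this expression is less than $\epsilon$.

*Covertness analysis.* By the one-shot soft-covering bound [8], [19], the mean total variation is at most
$$\mathbb P\{\imath(A^*;Z^n)>\log|\mathcal M_n||\mathcal K|-\log n\}+1/\sqrt n .$$
By (4), its limit is less than $\delta$. Changing one codeword changes the total variation by at most $1/(|\mathcal M_n||\mathcal K|)$. McDiarmid's inequality thus shows that the codebook is $\delta$-covert with probability tending to one. Conditioned on this event, the mean error is below $\epsilon$ for large $n$, so some codebook meets both constraints. Letting $\eta\to0$ completes the proof. ∎

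**Lemma 3 (Interpolation by Lists).** Fix a chain in $\mathcal B(R)$, $\lambda\in[0,1)$, and $\zeta>0$. There exist $k$ and a finite variable $A$, defined jointly with $k$ independent copies of the chain, such that $A$ determines $T^k$, the chain $A-U^k-(X^k,Z^k)$ is Markov, and
$$\mathrm{Var}\Big(\imath(A;Z^k)-\sum_{t=1}^k\jmath_\lambda(T_t,U_t,Z_t)\Big)\le k\zeta^2 .$$

Lemma 3 is proved in Appendix B. We now deduce achievability.

If $R=C$, apply Lemma 2 with $k=1$ and $A=X$, using the evaluation of $\overline V(C)$ in Corollary 1.

Let $R<C$. Time-sharing with a small weight on a capacity-achieving chain $T=U=X$ changes the objective arbitrarily little. We may therefore assume that $I(T;Z)>R$. By continuity, we may also assume that $\lambda<1$. The variable $A$ of Lemma 3 then satisfies $I_A\ge kI(T;Z)>kR$. The value of $V_A$ is unchanged if we also condition on $U^k$, because the law of $Z^k$ given $(A,U^k,X^k)$ depends only on $X^k$. Minkowski's inequality gives
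$$\sqrt{V_A/k}\le\sqrt{\mathbb E\,\mathrm{Var}(\jmath_\lambda|T,U,X)}+\zeta .$$
Lemma 2 now proves the upper bound. ∎

## Appendix B: Proof of Lemma 3

Call $(k,A)$ *admissible* if $A$ is finite, determines $T^k$, and satisfies the Markov condition. Put
$$D_A\triangleq\frac{\imath(U^k;Z^k)-\imath(A;Z^k)}{\sqrt k}.$$
Let $\mathcal S$ be the closure of the set of pairs $(\mathrm{Cov}(D_A,D_{T^k}),\mathrm{Var}\,D_A)$ over admissible $(k,A)$. It contains $(\sigma^2,\sigma^2)$, where $\sigma^2=\mathrm{Var}\,D_T$.

Fix $a>0$. Set $\alpha=\Phi(a)$ and $\beta=\mathrm{Var}\min(\Gamma,a)\le1$. We claim that
$$(c,v)\in\mathcal S\ \Longrightarrow\ (\alpha c,\beta v)\in\mathcal S. \tag{5}$$
By continuity, it suffices to treat a pair arising from an admissible $(k,A)$. The case $v=0$ is trivial.

Take $m$ independent copies of this block, with output $\mathbf Z$. Put $F_1=\imath(A^m;\mathbf Z)$, $F_2=\imath(U^{km};\mathbf Z)$, and
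$$J=\big\lceil\exp\big(\mathbb E[F_2-F_1]+a\sqrt{kmv}\big)\big\rceil .$$
Form a list of $J$ sequences by placing the true $U^{km}$ at a uniformly random position and drawing the other entries independently from $P_{U^{km}|A^m}$. Let $A'$ consist of $A^m$ and this list. Then $(km,A')$ is admissible.

Given $A'$, the true position is uniform. Hence $F'=\imath(A';\mathbf Z)$ satisfies
$$e^{F'}=e^{F_2}/J+\Sigma,$$
where $\Sigma\ge0$ is the contribution of the other entries and $\mathbb E[\Sigma e^{-F_1}]\le1$. We also have
$$\mathbb Ee^{F_1-F'}=\mathbb E\,\frac{P(\mathbf Z|A^m)}{P(\mathbf Z|A')}\le1 .$$
With $F^*=\max(F_1,F_2-\log J)$, these facts give $\mathbb Ee^{F'-F^*}\le2$ and $\mathbb Ee^{F^*-F'}\le2$. Therefore
$$F_2-F'=\min(F_2-F_1,\log J)+O(1)\quad\text{in }L^2 .$$

Let $m\to\infty$. The centered pair $(D_{A^m},D_{T^{km}})$ converges to a Gaussian pair, with convergence of second moments. Up to an additive constant and an error vanishing in $L^2$, the variable $D_{A'}$ is the first coordinate truncated above at $a\sqrt v$. Its variance therefore tends to $\beta v$. Since $\mathbb E[\Gamma\min(\Gamma,a)]=\alpha$, its covariance with the second coordinate tends to $\alpha c$. This proves (5).

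The variable $\alpha\Gamma$ is the linear projection of $\min(\Gamma,a)$. Using $1-\Phi(a+y)\le e^{-ay}(1-\alpha)$ for $y\ge0$, we get
$$0\le\beta-\alpha^2\le\mathbb E[((\Gamma-a)^+)^2]\le2(1-\alpha)/a^2 .$$
Apply (5) exactly $j=\lfloor-\log(1-\lambda)/(1-\alpha)\rfloor$ times, and let $a\to\infty$. Then $\alpha^j\to1-\lambda$, and
$$0\le\beta^j-\alpha^{2j}\le j(\beta-\alpha^2)\to0 .$$
Thus $((1-\lambda)\sigma^2,(1-\lambda)^2\sigma^2)\in\mathcal S$. It follows that $\mathrm{Var}(D_A-(1-\lambda)D_{T^k})$ can be made arbitrarily small, which is the assertion. ∎

## Appendix C: Converse Proof of Theorem 1

We may assume that $\underline V(R)>0$. Fix $v\in(0,\underline V(R))$.

### A. Two Preliminary Lemmas

**Lemma 4.** For any code of Definition 1 and any $\mathcal T\subseteq\mathcal Z^n$, the variable $F_0=\imath(M,K;Z^n)$ satisfies
$$\mathbb P\{F_0<\log|\mathcal M_n|-\log n\}\le\epsilon+\tfrac1n,$$
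$$\mathbb P\{F_0>\log|\mathcal M_n||\mathcal K|+\log n\ \text{ or }\ Z^n\notin\mathcal T\}\le\delta+\tfrac1n+q_0^{\otimes n}(\mathcal T^c).$$

*Proof.* For each key, the decoding regions are disjoint. Changing measure to $q_0^{\otimes n}$ shows that correct decoding and the first event occur together with probability at most $1/n$.

The second event implies that $Z^n$ lies in $\{P_{Z^n}>nq_0^{\otimes n}\}\cup\mathcal T^c$. This set has innocent probability at most $1/n+q_0^{\otimes n}(\mathcal T^c)$, and the covertness constraint applies to it. ∎

For a distribution $p$ on $\mathcal X$, write $\imath_p=\log(pW/q_0)$. Call a pair of real functions $(h,\nu)$ a *certificate* if $\sum_zW(z|x)h(x,z)=0$ for every $x$ and
$$\sum_{x,z}p(x)W(z|x)\big[2h(x,z)\imath_p(z)-h(x,z)^2-\nu(z)\big]\ge0\quad\text{for every }p. \tag{6}$$
Terms of zero probability are omitted.

**Lemma 5.** There exist $\eta>0$ and a finite family of certificates, containing $(0,0)$, with the following property. If $\pi$ is a probability measure on $\Delta$ with
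$$\Big\|\int Q\,d\pi-q_0\Big\|_1\le\eta,\qquad\int D(Q\|q_0)\,d\pi\ge R-\eta,$$
then $\int\max\langle\nu,Q\rangle\,d\pi\ge v$, where the maximum is over the family.

*Proof.* For $Q\in\Delta$, let $\psi(Q)$ be the infimum of $\mathbb E\,\mathrm{Var}(\mathbb E[\imath(U;Z)|X,Z]\mid X)$ over $p_{UX}$ with $p_XW=Q$.

Let $\mathcal C$ be the convex hull of the pairs $(p,m_p)$, where $m_p(x,z)=p(x)W(z|x)\imath_p(z)$. Since $p(x)W(z|x)\le pW(z)$, the map $p\mapsto m_p$ is continuous, so $\mathcal C$ is compact. Averaging over the posteriors of an ensemble $p_{UX}$ gives a point $(p,m)\in\mathcal C$, and every point arises in this way. The objective of that ensemble equals $\sup_h\sum_{x,z}[2hm-p(x)W(z|x)h^2]$, where $h$ ranges over centered functions as above. Hence
$$\psi(Q)=\min_{(p,m)\in\mathcal C}\ \sup_{h,\nu}\Big\{\sum_{x,z}[2hm-p(x)W(z|x)h^2]+\langle\nu,Q-pW\rangle\Big\}.$$
The expression is continuous, affine in $(p,m)$, and concave in $(h,\nu)$. Sion's minimax theorem allows us to exchange the two optimizations. Adding a constant to $\nu$ then shows that $\psi(Q)$ is the supremum of $\langle\nu,Q\rangle$ over all certificates.

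Take a dense sequence of certificates that starts with $(0,0)$. Let $\psi_j(Q)$ be the maximum of $\langle\nu,Q\rangle$ over its first $j$ members, so that $\psi_j\uparrow\psi$. If the lemma fails, there are measures $\pi_j$ meeting the constraints with $\eta=1/j$ and satisfying $\int\psi_j\,d\pi_j<v$. A weak limit point $\pi$ has mean $q_0$ and $\int D(Q\|q_0)\,d\pi\ge R$. It also satisfies $\int\psi_j\,d\pi\le v$ for every $j$, and hence $\int\psi\,d\pi\le v$.

The mean of a bounded random vector lies in the convex hull of its range. We may therefore replace $\pi$ by a finitely supported measure with the same three integrals. Letting $T$ index its atoms, and including $T$ in $U$, gives $\underline V(R)\le v$. This is a contradiction. ∎

### B. Revealing a Few Inputs

Consider a subsequence of codes with $\log|\mathcal K|/\sqrt n\to\ell<\infty$. We must show that $\ell\ge\gamma\sqrt v$.

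Let $G$ be the event $\|\frac1n\sum_tW_{X_t}-q_0\|_1\le n^{-1/4}$. Put $S_0=(M,K,\mathbb 1_G)$ and $k=\lceil n^{1/4}\rceil$. For any indices $s_1,\dots,s_k,t$, the chain rule gives
$$\sum_{j=1}^kI(X_{s_j};X_t\mid S_0,X_{s_1},\dots,X_{s_{j-1}},Z^{t-1})\le\log|\mathcal X| .$$
Averaging over all the indices yields a deterministic set $\mathcal J$, with $|\mathcal J|<k$, such that $S=(S_0,X_{\mathcal J})$ satisfies
$$\frac1{n^2}\sum_{s,t}I(X_s;X_t\mid S,Z^{t-1})\le\frac{\log|\mathcal X|}k. \tag{7}$$
The chain $S-X^n-Z^n$ is Markov. Put $\mathcal F_t=\sigma(S,Z^t)$.

If $u_t(\cdot,\cdot)$ are uniformly bounded, $\mathcal F_{t-1}$-measurable random functions, then
$$\frac1n\sum_t\big(u_t(X_t,Z_t)-\mathbb E[u_t(X_t,Z_t)|\mathcal F_{t-1}]\big)\to0\quad\text{in }L^2. \tag{8}$$
To see this, denote the summands by $\xi_t$, and let $s<t$. In $\mathbb E[\xi_s\xi_t]$, first average over $Z_t$ given $X^n$ and $\mathcal F_{t-1}$. Given $\mathcal F_{t-1}$, what remains is the covariance of a bounded function of $X_s$ and a bounded function of $X_t$. Pinsker's inequality thus bounds $|\mathbb E[\xi_s\xi_t]|$ by a constant times $I(X_s;X_t|S,Z^{t-1})^{1/2}$. Now (7) proves (8).

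Let $F=\imath(S;Z^n)$. Define $\Xi=(F-\log|\mathcal M_n|)/\sqrt n$ on $G$, and $\Xi=+\infty$ off $G$. Pass to a subsequence along which $\Xi\Rightarrow\Xi_\infty$ in $[-\infty,\infty]$.

Lemma 1 gives $F-F_0=O_P(n^{1/4})$. Let $\mathcal T$ consist of the sequences whose type is within $\frac12n^{-1/4}$ of $q_0$ in $\|\cdot\|_1$. By Chebyshev's inequality, both $q_0^{\otimes n}(\mathcal T^c)$ and $\mathbb P(G^c,Z^n\in\mathcal T)$ vanish. Lemma 4 therefore yields
$$\mathbb P\{\Xi_\infty<0\}\le\epsilon,\qquad\mathbb P\{\Xi_\infty>\ell\}\le\delta. \tag{9}$$

### C. A Score for the Channel Noise

Let $Q_t\in\Delta$ be the law of $Z_t$ given $\mathcal F_{t-1}$. Let $(h_t,\nu_t)$ be the first certificate of Lemma 5 that maximizes $\langle\nu,Q_t\rangle$. Define the $\mathcal F_{t-1}$-measurable quantities
$$a_t=\langle\nu_t,Q_t\rangle\ge0,\qquad b_t=\mathbb E[h_t(X_t,Z_t)^2|\mathcal F_{t-1}],\qquad c_t=\frac{2a_t}{a_t+b_t}\,\mathbb 1\Big\{\sum_{s<t}a_s<nv\Big\},$$
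with $0/0=0$. Then $0\le c_t\le2$. Since $4a_tb_t\le(a_t+b_t)^2$,
$$\sum_tc_t^2b_t\le nv+O(1),\qquad\frac12\sum_tc_t(a_t+b_t)\ge\min\Big\{nv,\sum_ta_t\Big\}. \tag{10}$$

The difference $F-\sum_tD(Q_t\|q_0)$ is a sum of martingale differences with bounded variances, so it is $O_P(\sqrt n)$. By (8), $\frac1n\sum_t(Q_t-W_{X_t})\to0$ in probability. On $\{|\Xi|\le y\}$, outside an event of vanishing probability, the empirical law of the $Q_t$ thus meets the constraints of Lemma 5. Hence
$$\mathbb P\Big\{|\Xi|\le y,\ \sum_ta_t<nv\Big\}\to0\quad\text{for every finite }y. \tag{11}$$

Define
$$N=\frac1{\sqrt n}\sum_tc_th_t(X_t,Z_t).$$
Let $\chi:\mathbb R\to[0,1]$ be smooth and nondecreasing, with $\chi'$ compactly supported. Extend $\chi$ and $\chi'$ continuously to $\pm\infty$. We bound $\mathbb E[\chi(\Xi)N]$ from both sides.

*Upper bound.* The sum $N$ is a martingale for the larger filtration $\sigma(S,X^n,Z^t)$, with increments $O(n^{-1/2})$. Its predictable quadratic variation is
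$$\langle N\rangle=\frac1n\sum_tc_t^2\sum_zW(z|X_t)h_t(X_t,z)^2 .$$
This is uniformly bounded, and it is at most $v+o_P(1)$ by (8) and (10). A third-order expansion at each step gives $\mathbb E\,e^{i\omega N+\omega^2\langle N\rangle/2}=1+O(n^{-1/2})$ for each real $\omega$. With an independent $\Gamma$, it follows that
$$N'\triangleq N+\sqrt{(v-\langle N\rangle)^+}\;\Gamma\ \Rightarrow\ \sqrt v\,\Gamma,$$
and $N'$ is bounded in $L^2$. For every real $c$,
$$\mathbb E[\chi(\Xi)N]=\mathbb E[\chi(\Xi)N']\le\mathbb E(N'-c)^++c\,\mathbb E\chi(\Xi).$$
Taking limits and minimizing over $c$ gives
$$\limsup\mathbb E[\chi(\Xi)N]\le\sqrt v\;\varphi\big(\Phi^{-1}(\mathbb E\chi(\Xi_\infty))\big). \tag{12}$$

*Lower bound.* Let $Z_{-t}$ denote all outputs except $Z_t$, and let $p_t$ be the law of $X_t$ given $(S,Z_{-t})$. Under this conditioning, $(X_t,Z_t)$ has law $p_t(x)W(z|x)$, and $c_t,h_t,\nu_t$ are fixed. Moreover,
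$$F=\imath(S;Z_{-t})+\imath_{p_t}(Z_t),\qquad\mathbb E\,\imath_{p_t}(Z_t)^2=O(1).$$
The second relation holds because $\sum_zQ(z)\log^2(Q(z)/q_0(z))$ is bounded on $\Delta$.

Define $\Xi_t$ as $\Xi$, with $\imath(S;Z_{-t})$ in place of $F$. It is a function of $(S,Z_{-t})$. Writing $h_t$ for $h_t(X_t,Z_t)$, we have, uniformly in $t$,
$$\begin{aligned}
\mathbb E[\chi(\Xi)c_th_t]&\overset{(a)}=\frac1{\sqrt n}\,\mathbb E[\chi'(\Xi_t)\,c_th_t\,\imath_{p_t}(Z_t)]+O(1/n)\\
&\overset{(b)}\ge\frac1{2\sqrt n}\,\mathbb E[\chi'(\Xi_t)\,c_t(h_t^2+\nu_t(Z_t))]-O(1/n)\\
&\overset{(c)}\ge\frac1{2\sqrt n}\,\mathbb E[\chi'(\Xi)\,c_t(h_t^2+\nu_t(Z_t))]-O(1/n),
\end{aligned}$$
where

- $(a)$ is Taylor's formula at $\Xi_t$, whose constant term vanishes because $h_t$ is centered;
- $(b)$ is (6) with $p=p_t$, multiplied by $\chi'(\Xi_t)c_t\ge0$;
- $(c)$ holds because $\chi'$ is Lipschitz.

Sum over $t$ and divide by $\sqrt n$. By (8), we may replace $h_t^2+\nu_t(Z_t)$ by $b_t+a_t$ at a cost of $o(1)$. Then (10) and (11) give
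$$\liminf\mathbb E[\chi(\Xi)N]\ge v\,\mathbb E\chi'(\Xi_\infty). \tag{13}$$

### D. Completing the Proof

Fix $\zeta>0$, and choose $\chi$ with $\chi(-\zeta)=0$ and $\chi(\zeta)=1$. Put $u(y)=\mathbb E\chi(\Xi_\infty-y)$. Applying (12) and (13) to each translate of $\chi$ gives
$$-u'(y)\le\varphi(\Phi^{-1}(u(y)))/\sqrt v .$$
Thus $\Phi^{-1}(u(y))$ decreases at a rate of at most $1/\sqrt v$ while $0<u(y)<1$. By (9), $u(-\zeta)\ge1-\epsilon$ and $u(\ell+\zeta)\le\delta$. Therefore
$$\ell+2\zeta\ge\sqrt v\,\big[\Phi^{-1}(1-\epsilon)-\Phi^{-1}(\delta)\big]=\gamma\sqrt v .$$
Letting $\zeta\to0$ and $v\uparrow\underline V(R)$ proves the converse. ∎
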